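\documentclass[11pt]{article}
\usepackage{amsthm,mathtools,amssymb,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\arsinh}{arsinh}
\DeclareMathOperator{\re}{Re}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Flip}{\mathcal{F}_{\mathrm{lip}}}
\newcommand{\Fcoc}{\mathcal{F}_{\mathrm{coc}}}
\newcommand{\Fsec}{\mathcal{F}_{\mathrm{sec}}}

\title{Exact Noise Thresholds for Historical Gradient Methods:\\
\Large A Frequency-Domain Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
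\maketitle

\begin{abstract}
We determine how much adversarial relative noise a first-order method can withstand when each iterate is a fixed linear combination of the last $T$ iterates and operator values. For $\mu$-strongly monotone, $L$-Lipschitz operators and noise level $\delta\le\sqrt3/2$, a convergent method exists if and only if the Chebyshev polynomial of degree $2T-1$, evaluated at $1/\delta$, exceeds $\kappa=L/\mu$. For operators whose increments lie in the sector $[\mu,L]$, we give the exact answer for all $T$, $\kappa$ and $\delta<1$ as a ratio of two elliptic integrals. For the strongly monotone and co-coercive operators studied by Anagnostides and Panageas, whose guarantees require $\delta<1/\kappa$, the threshold is asymptotic to $2\kappa^{-1/(2T)}$ for every fixed $T\ge2$.

The form of the method matters. If only past operator values are kept, as in Optimistic Gradient Descent, the threshold on the sector class is asymptotic to $2\sqrt{T/\kappa}$ for fixed $T$. If the coefficients may vary periodically, three stored vectors withstand noise $\kappa^{-o(1)}$ on affine operators. No method with fixed coefficients and bounded horizon does so.
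\end{abstract}

\section{Introduction}

Many algorithms for min-max optimization obtain their stability from a short record of the past. Anagnostides and Panageas \cite{AP} proposed a frequency-domain treatment of such ``historical'' methods. In its most general form, a method of \emph{horizon} $T$ for solving $F(x)=0$ reads
\begin{equation}\label{eq:method}
x_k=\sum_{i=1}^T b_i x_{k-i}-\sum_{i=1}^T a_i g_{k-i}\qquad(k\ge T),
\end{equation}
where the real coefficients are fixed and $g_k$ is the observed value of $F(x_k)$. Their analysis allows an adversary to choose each observation subject to
\begin{equation}\label{eq:noise}
\|g_k-F(x_k)\|\le\delta\|F(x_k)\|.
\end{equation}
At condition number $\kappa$, their guarantees require $\delta<1/\kappa$ for Gradient Descent (GD) and $\delta\le1/(3\kappa)$ for Optimistic Gradient Descent (OGD).

In strongly convex minimization, GD survives every $\delta<1$ \cite{Gannot}. In a game, the operator can be nearly a rotation by a right angle, and a small error turns an inward spiral into an outward one. Convergence itself is then at stake, which leads to the following question:

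\begin{quote}
\textit{What is the largest noise level under which some method of horizon $T$ still converges?}
\end{quote}

\paragraph{Our Contributions.} We answer this question in closed form for two classes of operators and asymptotically for a third. For strongly monotone Lipschitz operators and $\delta\le\sqrt3/2$, a convergent method exists if and only if
\[
\mathsf T_{2T-1}(1/\delta)>\kappa,
\]
where $\mathsf T_n$ is the Chebyshev polynomial of degree $n$ (Theorem~\ref{thm:lip}). For operators satisfying the incremental form of the sector inequality used in \cite{AP}, the corresponding criterion is a ratio of elliptic integrals, valid for every $\delta<1$ (Theorem~\ref{thm:sec}). For strongly monotone co-coercive operators, we obtain the threshold for fixed $T\ge2$ and large $\kappa$, including its leading constant (Corollary~\ref{cor:coc}).

The positive results hold for nonlinear operators, in every dimension and under arbitrary noise obeying \eqref{eq:noise}. They give linear convergence, though we do not estimate the rate. The matching counterexamples are quadratic games with one variable per player and a fixed linear error.

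Two further results explain where the robustness comes from. First, the main class of \cite{AP}, which contains OGD and its generalizations, remembers only past operator values. On the sector class, a fixed noise level forces such methods to have horizon $\Omega(\kappa)$ (Theorem~\ref{thm:hgd}), exponentially more than \eqref{eq:method} needs. Second, the restriction to fixed coefficients is essential for our counterexamples: on affine operators, a periodic schedule with three stored vectors withstands noise $\kappa^{-o(1)}$ (Theorem~\ref{thm:periodic}).

\begin{table}[ht]
\centering
\begin{tabular}{l|l|l}
\toprule
Methods & Operators & Noise threshold\\
\midrule
Horizon $T$ & Lipschitz & $\sim2(2\kappa)^{-1/(2T-1)}$\\
Horizon $T$ & Sector & $\sim2\kappa^{-1/(2T)}$\\
Horizon $T\ge2$ & Co-coercive & $\sim2\kappa^{-1/(2T)}$\\
Horizon $T$, past operator values only & Sector & $\sim2\sqrt{T/\kappa}$\\
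Periodic coefficients, three vectors & Affine, Lipschitz & $\ge\kappa^{-o(1)}$\\
\bottomrule
\end{tabular}
\caption{Our results for fixed $T$ and $\kappa\to\infty$. All operators are strongly monotone.}
\end{table}

\paragraph{Technical Overview.} Stability on linear instances forces a rational function of degree at most $T$, the inverse of the transfer function, to map the unit disc away from a forbidden set. Using the Grace--Walsh--Szeg\H{o} theorem, we show that its image contains a chain of at most $T$ \emph{round} discs leading from $0$ to $\infty$. The forbidden set limits the size of each disc, and counting discs gives the lower bound.

Conversely, we realize a chain by a method with one time scale per disc. Each disc has its own quadratic certificate of stability. Because the assumptions on $F$ compare arbitrary pairs of points, a certificate may be strengthened as the frequency grows. The optimal certificates turn out to increase along the chain, so they can be joined without loss.

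\paragraph{An illustrative example.} Consider a $\mu$-strongly monotone, $L$-Lipschitz operator and the horizon-two method
\[
x_k=y_k+y_k',\qquad y_{k+1}=y_k-\epsilon^3g_k,\qquad y'_{k+1}=(1-\epsilon)y'_k-(\epsilon/t)g_k,
\]
where $t>0$ and $\epsilon$ is small. Our analysis requires $t>\delta L-\mu$ for the fast variable $y'$ and $t<4\mu(\delta^{-2}-1)$ for the slow variable $y$. These conditions are compatible exactly when $4\delta^{-3}-3\delta^{-1}>\kappa$. Hence two stored vectors withstand noise of about $(4/\kappa)^{1/3}$.

\paragraph{Related Work.} Three lines of research are closest to ours.

\paragraph{Relative Noise.} Lessard, Recht and Packard \cite{LRP} studied the model \eqref{eq:noise} numerically. Gannot \cite{Gannot} proved that GD converges on sector-bounded gradients when $\delta<2\sqrt\kappa/(\kappa+1)$, which is the threshold of Theorem~\ref{thm:sec} at $T=1$. Vasin et al.\ \cite{Vasin} showed that $1/\kappa$ is the exact threshold of gradient descent-ascent on Lipschitz operators, as in Theorem~\ref{thm:lip} at $T=1$. They also showed that Extra-Gradient withstands noise of order $\kappa^{-1/2}$, even under quasi-strong monotonicity. We know of no published guarantee of larger order for these operator classes. Our methods exceed it already at $T=2$. For minimization, Vasin and Gasnikov \cite{VG} derived query lower bounds from the complex eigenvalues that a linear error creates, and our counterexamples are of the same kind.

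\paragraph{Control Theory and Stationary Methods.} The framework of \cite{AP} builds on Hu and Lessard \cite{HL}. Characteristic polynomials, spectral shapes and gain margins were used to bound noiseless rates in \cite{ASS,Azizian,Wu}. Our stability lemma is an instance of the method of integral quadratic constraints, and its homotopy argument is due to Megretski and Rantzer \cite{MR}. Its multipliers are of Zames--Falb type \cite{ZF}; see \cite{ZBLG} for such constraints in games. Fej\'er's kernel has been used to design delayed feedback in \cite{DK}.

\paragraph{Multiple Time Scales.} Nested time scales appear in recursive regularization \cite{AZ} and multiscale gradient methods \cite{Kelner}. Our periodic schedule uses the recursive ordering of steps introduced by Lebedev and Finogenov \cite{LF}; see also \cite{Reichel,AGZ}. Shugart and Altschuler \cite{SA} showed that steps of unconventional sign can stabilize gradient descent-ascent.

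\section{Preliminaries}

Throughout, $0<\mu<L$ and $0<\delta<1$. We write $\kappa=L/\mu$, $h=(L+\mu)/2$ and $r=(L-\mu)/2$. Consider the quadratic forms
\begin{align*}
S_{\rm mon}(x,f)&=2\langle x,f\rangle-2\mu\|x\|^2, & S_{\rm lip}(x,f)&=L^2\|x\|^2-\|f\|^2,\\
S_{\rm coc}(x,f)&=L\langle x,f\rangle-\|f\|^2, & S_{\rm sec}(x,f)&=\langle f-\mu x,Lx-f\rangle.
\end{align*}
For complex vectors, $\langle\cdot,\cdot\rangle$ is the real part of the Hermitian product. An operator $F:\R^d\to\R^d$ \emph{satisfies} a form $S$ if $S(x-x',F(x)-F(x'))\ge0$ for all $x,x'$.

\begin{definition}[Operator Classes]
The class $\Flip$ consists of the operators, in any dimension, satisfying $S_{\rm mon}$ and $S_{\rm lip}$. The class $\Fcoc$ consists of those satisfying $S_{\rm mon}$ and $S_{\rm coc}$, and $\Fsec$ of those satisfying $S_{\rm sec}$.
\end{definition}

The form $S_{\rm sec}$ says that $F-hI$ is $r$-Lipschitz, and $S_{\rm coc}$ says that $F-\frac L2I$ is $\frac L2$-Lipschitz. Hence $\Fsec\subset\Fcoc\subset\Flip$. Each class is convex and contains $\mu I$, and each member has a unique zero $x^*$. The results of \cite{AP} are stated for $\Fcoc$, but their proofs use the sector inequality. The two classes differ, as multiplication by $\mu+i\sqrt{\mu(L-\mu)}$ on $\CC\cong\R^2$ shows, so we treat both.

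\begin{definition}[Tolerance]
A method \eqref{eq:method} \emph{tolerates} $\delta$ on a class if $x_k\to x^*$ for every operator in the class, all initial points $x_0,\dots,x_{T-1}$, and all observations obeying \eqref{eq:noise}. Its coefficients may depend on $\mu,L,\delta$. The \emph{threshold} of a family of methods is the supremum of the levels that its members tolerate.
\end{definition}

\paragraph{Min-Max Optimization.} Multiplication by $\lambda=\lambda_1+i\lambda_2$ is the operator of the game $\frac{\lambda_1}2(x^2-y^2)-\lambda_2xy$. Given a class, let $\Sigma$ be the set of $\lambda\in\CC$ for which this operator belongs to it. For $\Flip$ this is $\{\re\lambda\ge\mu,\ |\lambda|\le L\}$, and for $\Fsec$ it is $\{|\lambda-h|\le r\}$. The adversary can make the method observe multiplication by any element of
\[
\Lambda=\{g\in\CC:\ |g-\lambda|\le\delta|\lambda|\text{ for some }\lambda\in\Sigma\}.
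\]
We call $-\Lambda$ the \emph{forbidden set}. It contains $-\mu$.

\subsection{Tools from Complex Analysis}

We identify a sequence $(x_k)_{k\ge0}$ with the series $\sum_kx_kw^k$. The method \eqref{eq:method} is described by
\[
A(w)=\sum_{i=1}^Ta_iw^i,\qquad B(w)=1-\sum_{i=1}^Tb_iw^i,\qquad K=\frac AB,\qquad G=\frac BA.
\]
The transfer function of \cite{AP} is $-K(1/z)$.

Let $\D$ be the closed unit disc. A \emph{symmetric disc} is a round disc on the Riemann sphere, open or closed, whose boundary is orthogonal to the real axis. For $0\le t\le t'\le\infty$, let $\D[t,t']$ be the closed disc with diameter $[t,t']$; in particular, $\D[t,\infty]=\{\re z\ge t\}\cup\{\infty\}$. The map $z\mapsto1/z$ takes $\D[t,t']$ to $\D[1/t',1/t]$. Applying $z\mapsto1/(z+\mu)$, which makes all the discs involved bounded, gives the following.

\begin{fact}\label{fact:disc}
A symmetric disc that omits $-\mu$ and contains $t,t'\in[0,\infty]$ contains $\D[t,t']$.
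\end{fact}

We also use two classical results.

\begin{theorem}[Grace--Walsh--Szeg\H{o}; {\cite[Section 3.4]{RS}}]\label{thm:gws}
Let $P(w_1,\dots,w_T)$ be a complex symmetric polynomial that is affine in each variable. For all $w_1,\dots,w_T\in\D$ there is $w\in\D$ with $P(w_1,\dots,w_T)=P(w,\dots,w)$.
\end{theorem}

\begin{theorem}[von Neumann \cite{vN}]\label{thm:vn}
If $W$ is a matrix with $\|W\|\le1$ and $P$ is a polynomial, then $\|P(W)\|\le\max_{\D}|P|$.
\end{theorem}

\section{Analysis of Historical Methods}

We first prove a necessary condition and a sufficient condition, both valid for all three classes. We then evaluate them class by class.

\subsection{From Methods to Chains of Discs}

Call an interval $[t,t']\subset[0,\infty]$ \emph{safe} if $\D[t,t']$ misses the forbidden set.

\begin{proposition}\label{prop:necessary}
If a method of horizon $T$ tolerates $\delta$, even only on the affine planar members of the class, then $[0,\infty]$ is covered by at most $T$ safe intervals.
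\end{proposition}

\begin{proof}
Passing to the limit in \eqref{eq:method} on an instance with $x^*\ne0$ gives $B(1)=0$. For $g\in\Lambda$, the polynomial $B+gA$ has no zero $w_0\in\D$. Otherwise $w_0\neq0$, and $x_k=w_0^{-k}$ with $g_k=gx_k$ is an admissible run that does not tend to $x^*=0$.

Obtain $\tilde A,\tilde B$ from $A,B$ by replacing $w^i$ with $e_i(w_1,\dots,w_T)/\binom Ti$, where $e_i$ is the elementary symmetric polynomial. By Theorem~\ref{thm:gws}, $\tilde B+g\tilde A$ has no zero in $\D^T$ for any $g\in\Lambda$. Thus $\tilde G=\tilde B/\tilde A$ is a well-defined map from $\D^T$ to the sphere that avoids $-\Lambda$. For $1\le j\le T$, put
\[
\phi_j(w)=\tilde G(\underbrace{0,\dots,0}_{j-1},w,\underbrace{1,\dots,1}_{T-j}).
\]
Each $\phi_j$ is a ratio of real affine functions. Hence $\phi_j(\D)$ is a closed symmetric disc or a point of $\R\cup\{\infty\}$, and it misses $-\Lambda$. Moreover,
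\[
\phi_1(1)=0,\qquad\phi_j(0)=\phi_{j+1}(1),\qquad\phi_T(0)=\infty.
\]
The traces of these $T$ sets on $\R\cup\{\infty\}$ are therefore arcs whose union is connected, contains $0$ and $\infty$, and omits $-\mu$. So they cover $[0,\infty]$. Their nonempty intersections with $[0,\infty]$ are safe intervals by Fact~\ref{fact:disc}.
\end{proof}

\subsection{From Chains of Discs to Methods}

Call a form $S(x,f)=2m\langle x,f\rangle-n\|f\|^2-c\|x\|^2$ with $n\ge0$ \emph{valid} if every member of the class satisfies it. Set
\[
Q_S(x,f,g)=S(x,f)+\delta^2\|f\|^2-\|g-f\|^2.
\]
The \emph{certified region} $D(S)$ is the set of $z\in\CC\cup\{\infty\}$ such that $Q_S$ is negative definite on the subspace $g=-zx$ of $\CC^3$. For $z=\infty$, this subspace is $x=0$. The maximum of $Q_S$ over $f$ is attained at
\begin{equation}\label{eq:argmax}
f=\frac{g+mx}{1-\delta^2+n}.
\end{equation}
Substituting gives
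\begin{equation}\label{eq:region}
z\in D(S)\iff|z-m|^2<(1-\delta^2+n)(|z|^2+c),\qquad\infty\in D(S)\iff n>\delta^2.
\end{equation}
If $S$ is valid, then $Q_S(1,\lambda,g)\ge0$ whenever $\lambda\in\Sigma$ and $|g-\lambda|\le\delta|\lambda|$. So $D(S)$ misses $-\Lambda$, and it is empty or an open symmetric disc. By definition, the relation $z\in D(S)$ is open in the pair $(z,S)$ and convex in $S$.

To move between certificates, we use the filter
\[
E_\nu(w)=\frac{\nu w}{1-(1-\nu)w}=\frac{\nu}{s+\nu},\qquad s=\frac1w-1,\quad0<\nu<1.
\]
It maps $\D$ onto the disc with diameter $[-\nu/(2-\nu),1]$. On the unit circle,
\begin{equation}\label{eq:multiplier}
\re(1-E_\nu(w))=\frac12\sum_{i\ge1}\nu(1-\nu)^{i-1}|1-w^i|^2.
\end{equation}

\begin{lemma}\label{lem:criterion}
Let $S_w=S_1+\sum_j\re(1-E_{\nu_j}(w))\,S_j'$, where the sum is finite and $S_1$ and all $S'_j$ are valid. Suppose that $B(1)=0$, that $B+\mu A$ has no zero in $\D$, and that $G(w)\in D(S_w)$ whenever $|w|=1$. Then the method tolerates $\delta$ and converges linearly.
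\end{lemma}

The proof is in Appendix~\ref{app:criterion}.

\begin{proposition}\label{prop:sufficient}
Let $0=t_0<t_1<\dots<t_T=\infty$. Suppose that $S_1$ and all differences $S_{j+1}-S_j$ are valid, and that $t_{j-1},t_j\in D(S_j)$ for $1\le j\le T$. Then some method of horizon $T$ tolerates $\delta$ and converges linearly.
\end{proposition}

\begin{proof}
Put $k_j=1/t_j$, $\epsilon_j=\epsilon^{2(T-j)+1}$ and $\nu_j=\epsilon^{2(T-j)}$. As $\epsilon\to0$, we have $\epsilon_1\ll\nu_1\ll\epsilon_2\ll\dots\ll\nu_{T-1}\ll\epsilon_T\ll1$. Define
\begin{align*}
K(w)&=\frac{\epsilon_1}{s}+\sum_{j=2}^T(k_{j-1}-k_j)E_{\epsilon_j}(w),\\
S_w&=S_1+\sum_{j=1}^{T-1}\re(1-E_{\nu_j}(w))\,(S_{j+1}-S_j).
\end{align*}
Taking $B=(1-w)\prod_{j\ge2}(1-(1-\epsilon_j)w)$ and $A=KB$ gives a method of horizon $T$. It is the sum of a GD iterate and $T-1$ moving averages of the observations, so it stores $T$ vectors. On $\D\setminus\{1\}$ we have $\re(1/s)\ge-1/2$, and hence $\re K\ge-O(\epsilon)$. Since $A(1)\ne0$, the polynomial $B+\mu A$ has no zero in $\D$ for small $\epsilon$.

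Suppose that the last condition of Lemma~\ref{lem:criterion} fails along a sequence of pairs $(\epsilon,w)$ with $\epsilon\to0$. Pass to a subsequence on which $G(w)$, $S_w$ and all ratios $|s|/\nu_j$ converge, allowing infinite limits for $G(w)$ and the ratios. Note that $E_\nu\to1$ if $|s|/\nu\to0$, that $E_\nu\to0$ if $|s|/\nu\to\infty$, and that every limit point of $E_\nu$ lies in $\D[0,1]$. There are two cases.

\begin{itemize}
\item Some ratio $|s|/\nu_j$ has a finite nonzero limit. Then $K\to k_j$, so $G\to t_j$, while $S_w$ tends to a convex combination of $S_j$ and $S_{j+1}$. This combination certifies $t_j$.
\item For some $j$ we have $\nu_{j-1}\ll|s|\ll\nu_j$, with the left condition omitted if $j=1$ and the right one if $j=T$. Then $S_w\to S_j$. The terms of $K$ before the $j$th tend to zero, and the sum of those after it tends to $k_j$. Hence the limit of $K$ lies in $\D[k_j,k_{j-1}]$. The limit of $G$ lies in $\D[t_{j-1},t_j]$, which is contained in $D(S_j)$ by Fact~\ref{fact:disc}.
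\end{itemize}
Both cases contradict the openness of the relation $z\in D(S)$. So Lemma~\ref{lem:criterion} applies for all small $\epsilon$.
\end{proof}

\subsection{Lipschitz Operators}

\begin{theorem}\label{thm:lip}
If $\mathsf T_{2T-1}(1/\delta)>\kappa$, then some method of horizon $T$ tolerates $\delta$ on $\Flip$ and converges linearly. If $\mathsf T_{2T-1}(1/\delta)\le\kappa$ and $\delta\le\sqrt3/2$, then none tolerates $\delta$, even on the affine planar members of $\Flip$. In particular, the threshold equals
\[
1\Big/\cosh\Big(\frac{\arcosh\kappa}{2T-1}\Big)
\]
whenever this number is at most $\sqrt3/2$.
\end{theorem}

\begin{proof}
Rescale so that $\mu=1$, and write $1/\delta=\cosh\alpha$ and $\kappa=\cosh\beta$ with $\alpha,\beta>0$. The Chebyshev condition becomes $(2T-1)\alpha>\beta$. Put
\[
t(v)=\delta\cosh v-1,\qquad m(v)=\delta^2(\cosh v-1).
\]
Then $t(\alpha)=0$ and $t(\beta)=\delta\kappa-1$. For $v\ge\alpha$, apply \eqref{eq:region} with $n=0$ and $c=2m(v)$. It shows that $D(m(v)S_{\rm mon})$ has center $\cosh v-1$ and radius $\tanh\alpha\sinh v$. Its diameter is therefore
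\begin{equation}\label{eq:flat}
\big(t(v-\alpha),\ t(v+\alpha)\big).
\end{equation}

\emph{Sufficiency.} Choose $\sigma\in(0,2\alpha)$ with $\alpha+(T-1)\sigma>\beta$. Set $t_0=0$ and, for $1\le j<T$,
\begin{equation}\label{eq:chain}
t_j=t(\alpha+j\sigma),\qquad m_j=m\big(\alpha+(j-\tfrac12)\sigma\big),\qquad S_j=m_jS_{\rm mon}.
\end{equation}
By \eqref{eq:flat}, $t_{j-1},t_j\in D(S_j)$. The numbers $m_j$ increase, and $m_j\le\delta(t_j+1)$.

For the last form, take $S_T=m_TS_{\rm mon}+nS_{\rm lip}$ with $m_T=t_{T-1}+1>\delta\kappa$. At $n=\delta^2$, condition \eqref{eq:region} reads
\[
\re z+1>\frac{m_T^2+\delta^2\kappa^2}{2m_T},
\]
which holds at $z=t_{T-1}$. For $n$ slightly above $\delta^2$, both $t_{T-1}$ and $\infty$ therefore lie in $D(S_T)$. Since $m_T$ exceeds all earlier $m_j$, Proposition~\ref{prop:sufficient} applies.

\emph{Necessity.} Let $\beta\ge(2T-1)\alpha$, and suppose that $T$ safe intervals cover $[0,\infty]$. The point $\lambda_0=1+i\sinh\beta$ lies in $\Sigma$ and has modulus $\kappa$. So $\delta\kappa-\lambda_0$ is forbidden, and its real part is $t(\beta)$. A safe interval containing $\infty$ thus misses $[t(\alpha),t(\beta)]$, and the other $T-1$ intervals must cover this set.

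This is impossible if $T=1$. If $T\ge2$, one of them has length at least $2\alpha$ inside $[\alpha,\beta]$ in the coordinate $v$. It then contains $[t(v-\alpha),t(v+\alpha)]$ for some $v\in[2\alpha,\beta-\alpha]$. We exhibit a forbidden point on the corresponding circle.

Choose $\lambda$ with $\re\lambda=1$ and $|\lambda|=\sinh v/\sinh\alpha\ge1$. The hypothesis $\delta\le\sqrt3/2$ is equivalent to $e^{-\alpha}\le\sinh\alpha$. Hence $\sinh v\le e^{-\alpha}\cosh\beta\le\kappa\sinh\alpha$, and $\lambda\in\Sigma$. With $c_0=\cosh v-1$, we have
\[
|\lambda+c_0|^2=|\lambda|^2+\sinh^2v=|\lambda|^2/\delta^2.
\]
So $g=\lambda-\delta^2(\lambda+c_0)$ belongs to $\Lambda$. But $|{-g}-c_0|=(1-\delta^2)|\lambda|/\delta=\tanh\alpha\sinh v$, which puts $-g$ in $\D[t(v-\alpha),t(v+\alpha)]$. This contradicts safety.
\end{proof}

\subsection{Sector-Bounded and Co-coercive Operators}

For the sector class, the hyperbolic coordinate is replaced by an elliptic one. Define
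\[
p=\frac{2\sqrt\kappa}{\kappa-1},\qquad q=\frac{\delta}{\sqrt{1-\delta^2}},\qquad\mathcal I(x)=\int_0^x\frac{dy}{\sqrt{(1+y^2)(y^2+p^2q^2)}}.
\]

\begin{theorem}\label{thm:sec}
Let $\kappa>1$, $\delta\in(0,1)$ and $T\ge1$. Some method of horizon $T$ tolerates $\delta$ on $\Fsec$ if and only if
\[
T>\frac{\mathcal I(q)}{\mathcal I(p)}.
\]
If the inequality holds, the method can be chosen to converge linearly. If it fails, every method of horizon $T$ fails on an affine planar instance.
\end{theorem}

Note that $p^2=\mu L/r^2$, and put $n_0=(1-\delta^2)p^2$. By \eqref{eq:region}, a finite $z$ lies in $D(nS_{\rm sec})$ exactly when
\begin{equation}\label{eq:Phi}
\Phi(z,n):=(\delta^2-n)|z|^2-2nh\re z+r^2n(n-n_0)<0.
\end{equation}
We first show that these discs touch the forbidden set.

\begin{lemma}\label{lem:touch}
If $n_0\le n\le\delta^2$, then $\Phi(z,n)=0$ for some $z\in-\Lambda$.
\end{lemma}

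\begin{proof}
On the circle $|\lambda-h|=r$, compare $|(\delta^2-n)\lambda+nh|$ with $\delta|\lambda|$. At $\lambda=L$, the former equals $\delta^2L-nr<\delta L$. At $\lambda=\mu$, it equals $\delta^2\mu+nr>\mu$, because $n_0r=(1-\delta^2)\mu L/r$. So the two agree at some $\lambda$ on the circle.

For this $\lambda$, the point $g=(1-\delta^2+n)\lambda-nh$ satisfies $|g-\lambda|=\delta|\lambda|$. Hence $g\in\Lambda$ and $Q_{nS_{\rm sec}}(1,\lambda,g)=0$. By \eqref{eq:argmax}, this value is the maximum over $f$, which means that $\Phi(-g,n)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sec}]
For real $t>0$,
\[
\Phi(t,n)=r^2n^2-(t^2+2ht+r^2n_0)\,n+\delta^2t^2.
\]
Its discriminant $\Delta(t)$ in $n$ is positive, since $h>r\delta$. So it has roots $0<n_-(t)<n_+(t)$. These extend continuously to $(0,n_0)$ at $t=0$ and to $(\delta^2,\infty)$ at $t=\infty$. For every $t\in[0,\infty]$, we have $t\in D(nS_{\rm sec})$ exactly when $n_-(t)<n<n_+(t)$.

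The discriminant of $\Phi$ in $t$ is $4\Psi(n)$, where
\[
\Psi(n)=n^2h^2-(\delta^2-n)r^2n(n-n_0)=n(n+1-\delta^2)(r^2n+\delta^2\mu L).
\]
On the curve $\Phi=0$ we thus have $(\partial_t\Phi)^2=4\Psi(n)$ and $(\partial_n\Phi)^2=\Delta(t)$. The derivatives of $n_\pm$ never vanish on $(0,\infty)$, and the endpoint values show that they are positive. Hence
\[
n_\pm'(t)=2\sqrt{\Psi(n_\pm(t))/\Delta(t)}.
\]
Let $u(n)=\int_0^n\Psi^{-1/2}\big/\int_0^{n_0}\Psi^{-1/2}$. The last display shows that $u(n_+(t))-u(n_-(t))$ is constant, and its value at $t=0$ is $1$. With $\ell(t)=u(n_-(t))$, we obtain
\begin{equation}\label{eq:unit}
t\in D(nS_{\rm sec})\iff\ell(t)<u(n)<\ell(t)+1.
\end{equation}
Here $\ell$ is an increasing homeomorphism from $[0,\infty]$ onto $[0,\tau]$, where $\tau=u(\delta^2)$ and $u(\infty)=\tau+1$. The substitution $n=(1-\delta^2)y^2$ gives $\tau=\mathcal I(q)/\mathcal I(p)$.

\emph{Sufficiency.} If $\tau<T$, define $t_j$ by $\ell(t_j)=j\tau/T$. For $j\ge1$, define $n_j$ by $2u(n_j)=\ell(t_{j-1})+\ell(t_j)+1$. Then $n_1<\dots<n_T$, and \eqref{eq:unit} gives $t_{j-1},t_j\in D(n_jS_{\rm sec})$. Apply Proposition~\ref{prop:sufficient}.

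\emph{Necessity.} If $\tau\ge T$ and $T$ safe intervals cover $[0,\infty]$, one of them contains an interval $[t,t']$ with $\ell(t')=\ell(t)+1$. Then $n:=n_+(t)=n_-(t')$ lies in $[n_0,\delta^2]$, and the curve $\Phi(\cdot,n)=0$ bounds $\D[t,t']$. By Lemma~\ref{lem:touch}, this disc meets the forbidden set. So no such cover exists, and Proposition~\ref{prop:necessary} completes the proof.
\end{proof}

\begin{corollary}\label{cor:coc}
Fix $T$ and let $\kappa\to\infty$. The threshold of horizon $T$ is $(2+o(1))\kappa^{-1/(2T)}$ on $\Fsec$. If $T\ge2$, the same holds on $\Fcoc$.
\end{corollary}

\begin{proof}
Rescale each integral to $[0,1]$ and use $1-y^2/2\le(1+y^2)^{-1/2}\le1$. This gives
\begin{equation}\label{eq:asymptotics}
\begin{aligned}
\mathcal I(q)&=\arsinh(1/p)+O(q^2)=\tfrac12\ln\kappa+O(q^2),\\
\mathcal I(p)&=\arsinh(1/q)+O(p^2)=\arcosh(1/\delta)+O(p^2).
\end{aligned}
\end{equation}
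For $\delta=C\kappa^{-1/(2T)}$ with fixed $C>0$, we get $T\mathcal I(p)-\mathcal I(q)\to T\ln(2/C)$. This proves the claim on $\Fsec$, and it rules out $C>2$ on the larger class $\Fcoc$.

Now let $C<2$, $T\ge2$ and $\mu=1$. Use the chain \eqref{eq:chain} with $\sigma=2\alpha-\delta$. Since $e^\alpha\sim2/\delta$, we have $t_{T-1}\sim(2/\delta)^{2T-2}$ and $m_{T-1}=o(t_{T-1})$. Take $S_T=S_{T-1}+nS_{\rm coc}$. At $n=\delta^2$, condition \eqref{eq:region} holds for every real $z$ exceeding
\[
\frac{m_{T-1}}2+\frac{\delta^2\kappa}4=\big((C/2)^{2T}+o(1)\big)t_{T-1}.
\]
For large $\kappa$ this includes $t_{T-1}$. Increase $n$ slightly to certify $\infty$ as well, and apply Proposition~\ref{prop:sufficient}.
\end{proof}

\subsection{Methods That Keep Only Past Gradients}

For fixed $\delta$, Theorem~\ref{thm:sec} and \eqref{eq:asymptotics} show that the least sufficient horizon on $\Fsec$ is
\[
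\frac{\ln\kappa}{2\arcosh(1/\delta)}+O_\delta(1).
\]
We compare this with \emph{historical gradient descent} (HGD) \cite{AP}, the methods of the form $x_k=x_{k-1}-\sum_{i=1}^Ta_ig_{k-i}$. Generalized OGD is the case $T=2$.

\begin{theorem}\label{thm:hgd}
If an HGD method of horizon $T$ tolerates $\delta$ on $\Fsec$, then
\[
T\ge\frac{\delta^2(\kappa-1)^2}{32\kappa}.
\]
For fixed $T$ and $\kappa\to\infty$, the threshold of HGD on $\Fsec$ is $(2+o(1))\sqrt{T/\kappa}$.
\end{theorem}

The proof is in Appendix~\ref{app:hgd}. The bound on $T$ also applies to the larger classes $\Fcoc$ and $\Flip$. On the sector class, a bounded number of optimistic corrections thus improves the threshold of GD by only a constant factor.

\subsection{Time-Varying Coefficients}

Our counterexamples are affine. The next result shows that, on affine instances, a schedule of coefficients achieves more than any bounded horizon.

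\begin{theorem}\label{thm:periodic}
For every $\gamma>0$ there is $c_\gamma>0$ with the following property. For all $0<\mu<L$, some method converges linearly on every \emph{affine} operator in $\Flip$ under noise of level $\delta=c_\gamma\kappa^{-\gamma}$. It stores three vectors and forms real linear combinations with predetermined periodic coefficients.
\end{theorem}

The method simulates GD with complex step sizes. The proof is in Appendix~\ref{app:periodic}.

\section{Future Directions}

The results above leave several questions open.
\begin{itemize}
\item \emph{The remaining exact values.} We have not determined the threshold on $\Fcoc$ at finite $\kappa$, or on $\Flip$ above $\sqrt3/2$.
\item \emph{Rates.} Our methods use widely separated time scales. What is the best rate at horizon $T$ for a given $\delta$ below the threshold?
\item \emph{Nonlinear schedules.} Does Theorem~\ref{thm:periodic} extend to nonlinear operators?
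\end{itemize}

\appendix
\section{Omitted Proofs}

\subsection{Proof of Lemma~\ref{lem:criterion}}\label{app:criterion}

Since $B(1)=0$, we may translate so that $x^*=0$. Fix a run, and write its observations as $g_k=(I+\Delta_k)F(x_k)$ with matrices $\|\Delta_k\|\le\delta$. For $\theta\in[0,1]$, the operator $F_\theta=(1-\theta)\mu I+\theta F$ lies in the class. Define $(N_\theta x)_k=(I+\theta\Delta_k)F_\theta(x_k)$. Because $B(0)=1$ and $A(0)=0$, the equation
\begin{equation}\label{eq:loop}
Bx+AN_\theta x=v
\end{equation}
has a unique solution for every sequence $v$, and $x_k$ depends only on $v_0,\dots,v_k$.

\emph{A bound for square-summable solutions.} On the unit circle, $Q_{S_w}$ is negative definite on the subspace $B(w)x+A(w)g=0$. By compactness, there are $c_1,c_2>0$ such that
\[
Q_{S_w}(x,f,g)\le-c_1|x|^2+c_2|B(w)x+A(w)g|^2
\]
for all $|w|=1$ and $(x,f,g)\in\CC^3$. Summing over coordinates extends this to vectors.

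Let $x\in\ell_2$ solve \eqref{eq:loop}, and put $f_k=F_\theta(x_k)$ and $g=N_\theta x$. Extend $x$ and $f$ by zero to negative indices, which is consistent with $F_\theta(0)=0$. For a valid form $S$, Parseval's identity on the circle gives
\begin{align*}
\int S(x(w),f(w))&=\sum_kS(x_k,f_k)\ge0,\\
\int|1-w^i|^2S(x(w),f(w))&=\sum_kS(x_k-x_{k-i},f_k-f_{k-i})\ge0.
\end{align*}
Together with \eqref{eq:multiplier} and $\|g_k-f_k\|\le\delta\|f_k\|$, this yields $\int Q_{S_w}(x,f,g)\ge0$. Hence $\|x\|\le C\|v\|$ in $\ell_2$, where $C=\sqrt{c_2/c_1}$.

\emph{Homotopy.} Call $\theta$ good if every $v\in\ell_2$ gives a solution in $\ell_2$. The value $\theta=0$ is good because $B+\mu A$ has no zero in $\D$. If $\theta$ is good, causality gives $\|x\|_k\le C\|v\|_k$ for every $v$, where $\|\cdot\|_k$ is the norm of the terms with index at most $k$. A solution for the parameter $\theta'$ solves the equation for $\theta$ with input $v+A(N_\theta x-N_{\theta'}x)$. Therefore
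\[
\|x\|_k\le C\|v\|+CC'|\theta-\theta'|\,\|x\|_k,\qquad C'=5L\sum_i|a_i|.
\]
So $\theta'$ is good whenever $|\theta-\theta'|\le1/(2CC')$. Finitely many such steps show that $\theta=1$ is good.

\emph{Linear convergence.} The given run solves \eqref{eq:loop} for $\theta=1$, with $v$ supported on $k<T$ and $\|v\|=O(\max_{k<T}\|x_k\|)$. Thus $\Gamma_k=\sum_{i\ge k}\|x_i\|^2$ is finite, and $\Gamma_0\le C''(\Gamma_0-\Gamma_T)$ for a constant $C''>1$ independent of the run. Every tail of a run is a run, so $\Gamma_{k+T}\le(1-1/C'')\Gamma_k$ for all $k$. \qed

\subsection{Proof of Theorem~\ref{thm:hgd}}\label{app:hgd}

\emph{Impossibility.} Here $B=1-w$, so $K=\sum_{j\ge1}k_jw^j$ with $k_j=\eta:=A(1)$ for $j\ge T$. As in Proposition~\ref{prop:necessary}, $B+gA$ has no zero in $\D$ for $g\in\Lambda$. Taking $g=\mu$ and following the segment $[0,1]$ shows that $\eta>0$. Put $\phi=1+2hK$. At $w=e^{i\omega}\ne1$, its real part is
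\[
\chi(\omega)=1-h\eta+2h\sum_{j=1}^{T-1}(k_j-\eta)\cos j\omega.
\]

We first bound $\chi$ from above. Since $B+\lambda A\ne0$ on $\D$ whenever $|\lambda-h|\le r$, we have $|rA/(B+hA)|<1$ on $\D$. Schwarz's lemma improves this bound to $|w|$. For $|w|<r/h$, it follows that $|hK|<|1+hK|$, that is, $\re\phi>0$. Carath\'eodory's inequality says that a function $1+\sum_j c_jw^j$ with positive real part in the unit disc has $|c_j|\le2$. Hence $h|k_j|\le(h/r)^j=(1+p^2)^{j/2}$, and
\begin{equation}\label{eq:chi}
\max\chi\le4T(1+p^2)^{T/2}.
\end{equation}

Next, the half-plane $\{\re z>\max\chi\}$ misses the image of the unit circle under $\phi$, and it contains $\phi(w)$ for real $w$ just below $1$. By connectedness and the open mapping theorem, it lies in $\phi(\D)$. If $q\ge p$, then $n_0\le\delta^2$, and Lemma~\ref{lem:touch} with $n=n_0$ gives a forbidden point $z\neq0$ with
\[
\re(1+2h/z)=\delta^2/n_0=q^2/p^2.
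\]
Since $G$ omits $z$, the point $1+2h/z$ is not in $\phi(\D)$. In all cases, therefore,
\begin{equation}\label{eq:qp}
q^2/p^2\le\max\{1,\max\chi\}.
\end{equation}
If $T<\delta^2/(8p^2)$, then $(1+p^2)^{T/2}<2$, and \eqref{eq:chi} and \eqref{eq:qp} give $q^2<\delta^2$, which is false. This proves the stated bound on $T$.

Now fix $T$, and take any sequence of tolerating methods with $\kappa\to\infty$. The numbers $hk_1,\dots,hk_T$ are bounded, so they converge along a subsequence. The limit of $\phi$ has nonnegative real part in the open unit disc. The limit of $\chi$ is thus a nonnegative trigonometric polynomial of degree below $T$ and mean at most $1$. Its average over any $T$ equally spaced points equals its mean, so its maximum is at most $T$. By \eqref{eq:qp}, $\limsup q^2/p^2\le T$, which gives $\delta\le(2+o(1))\sqrt{T/\kappa}$.

\emph{Construction.} The case $T=1$ is covered by Theorem~\ref{thm:sec}. Let $T\ge2$, fix $C\in(0,T)$, and choose $\delta$ so that $q^2=Cp^2$. Then $\delta\sim2\sqrt{C/\kappa}$ and $n_0=\delta^2/C$. Fix $\theta\in(0,1)$ with $1+\theta(T-1)>C$, and set
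\[
P(w)=\frac\theta h\sum_{j=1}^{T-1}\Big(1-\frac jT\Big)w^j.
\]
We have $1+2hP(1)>C$. Positivity of Fej\'er's kernel gives $1+2h\re P\ge1-\theta$ on $\D$. By \eqref{eq:Phi}, for finite $\xi$ the point $1/\xi$ lies in $D(nS_{\rm sec})$ exactly when
\[
1+2h\re\xi>\delta^2/n+r^2(n-n_0)|\xi|^2.
\]
For $n=n_1$ slightly below $n_0$, this holds throughout $\re\xi\ge P(1)$, and $1/\infty=0$ is certified too. For $n=n_2:=\delta$ and large $\kappa$, it holds throughout $P(\D)$, because the right side is at most $\delta(1+T^2)$. Also, $n_2>n_1$ for large $\kappa$. Take
\[
K=\frac{\epsilon^2}s+P,\qquad S_w=\big(n_1+(n_2-n_1)\re(1-E_\epsilon(w))\big)S_{\rm sec}.
\]
This is an HGD method of horizon $T$. For small $\epsilon$ we have $\re(1+\mu K)>0$ on $\D\setminus\{1\}$ and $A(1)\ne0$, so $B+\mu A$ has no zero in $\D$.

Let $\epsilon\to0$ and pass to subsequences as in Proposition~\ref{prop:sufficient}. If $|s|\ll\epsilon$, the limit of $K$ lies in $\D[P(1),\infty]$ and the weight of $S_{\rm sec}$ tends to $n_1$. If $|s|\asymp\epsilon$, then $K\to P(1)$ and the limiting weight lies in $[n_1,n_2]$. If $|s|\gg\epsilon$, the limit of $K$ lies in $P(\D)$ and the weight tends to $n_2$. In each case the limit of $G=1/K$ is certified, so Lemma~\ref{lem:criterion} applies for small $\epsilon$. Letting $C$ approach $T$ completes the proof. \qed

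\subsection{Proof of Theorem~\ref{thm:periodic}}\label{app:periodic}

Write $F(x)=M(x-x^*)$, and rescale so that $L^2/\mu=1$. For every complex vector $z$, we then have $\langle Mz,z\rangle\ge\|Mz\|^2$ and $\langle Mz,z\rangle\ge\kappa^{-2}\|z\|^2$.

The method stores real vectors $x,u$, starting with $u=0$, and we track $z=x-x^*+iu$. It queries $x$, keeps the answer $g$ as its third vector, and queries $x+u$ to obtain $g'$. The vector $g+i(g'-g)$ differs from $Mz$ by at most
\[
\delta\big(\sqrt2\,\|F(x)\|+\|F(x+u)\|\big)\le3\delta\|Mz\|.
\]
So for any $\eta\in\CC$, the method can perform a \emph{step} $z\leftarrow z-\eta(Mz+e)$ with $\|e\|\le3\delta\|Mz\|$.

For $t>0$, put $Y_t=tM(I+tM)^{-1}$. Monotonicity gives $\|I-2Y_t\|\le1$, and hence $\|Y_t\|\le1$. Call a finite list of steps $(\eta_j)$ a \emph{$(t,\epsilon)$-smoother} if the following holds for every such $M$. The matrix $U=(I+tM)\prod_j(I-\eta_jM)$ has norm at most $1$, and on every input $z$, under any admissible noise, the output $z^+$ satisfies
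\[
\|(I+tM)z^+-Uz\|\le\epsilon\|Y_tz\|.
\]

The single step $\eta=1$ is a $(1/3,16\delta)$-smoother. Indeed, if $|\lambda|^2\le\re\lambda$, then
\[
|1+\lambda/3|^2|1-\lambda|^2\le(1+\tfrac79\re\lambda)(1-\re\lambda)\le1,
\]
so $\|U\|\le1$ by Theorem~\ref{thm:vn} applied to $I-2M$. The error is at most $4\delta\|Mz\|\le16\delta\|Y_{1/3}z\|$.

\begin{lemma}\label{lem:boost}
There is an absolute constant $C_0$ with the following property. For each power of two $R\ge4$ there is $\epsilon_R\in(0,1]$ such that, if a $(t,\epsilon)$-smoother exists and $16\delta\le\epsilon\le\epsilon_R$, then an $(Rt,C_0\epsilon\ln^2R)$-smoother exists.
\end{lemma}

\begin{proof}
Let $W=I-2Y_t$, and use the coordinate $y=(I+tM)z$. All matrices below commute.

\emph{Moves.} For $\zeta\ne1$ on the unit circle, a \emph{$\zeta$-move} is a step of size $t(1+\zeta)/(1-\zeta)$ followed by the given smoother. Its effect is
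\begin{equation}\label{eq:move}
y^+=U\,\frac{W-\zeta I}{1-\zeta}\,y+e,\qquad\|e\|\le\frac{3\epsilon}{|1-\zeta|}\|Y_ty\|.
\end{equation}
To see this, note that $tMz=Y_ty$. The step therefore produces the point $\frac{W-\zeta I}{1-\zeta}y+e_1$ with $\|e_1\|\le6\delta\|Y_ty\|/|1-\zeta|$. The smoother adds an error of at most $\epsilon(2\|Y_ty\|/|1-\zeta|+\|e_1\|)$, and $12\delta+2\epsilon\le3\epsilon$. We call $(w-\zeta)/(1-\zeta)$ the \emph{factor} of the move.

\emph{Blocks.} For $n=2^l$, an \emph{$n$-block} consists of the moves with $\zeta^n=-1$, listed in depth-first order in the binary tree of iterated square roots of $-1$. Its factors multiply to $(1+w^n)/2$. Fix $w\in\D$, put $\rho=|1-w|$, and fix a leaf $\zeta$. We claim that the product of the block's factors before $\zeta$, and the product of those after $\zeta$, each have modulus at most
\begin{equation}\label{eq:partial}
8(1+n\rho)^2.
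\end{equation}

Let $\zeta_j=\zeta^{2^j}$. Each of the two sets of leaves is a union of subtrees rooted at siblings $-\zeta_j$ with $j<l$. Such a subtree contributes $(w^{2^j}+\zeta_j)/(1+\zeta_j)$. Its modulus is at most $1+\beta_j/c_j$, where $\beta_j=\min\{1,2^{j-1}\rho\}$ and $c_j=|1+\zeta_j|/2\le1$. The numbers $\alpha_j=2^j/|1-\zeta_j|$ satisfy $\alpha_{j+1}=\alpha_j/c_j$, $\alpha_l=n/2$ and $\beta_j\le\rho\alpha_j$. Since $(1+x/c_j)/(1+x)$ is nondecreasing in $x\ge0$,
\[
1+\frac{\beta_j}{c_j}\le(1+\beta_j)\,\frac{1+\rho\alpha_{j+1}}{1+\rho\alpha_j}.
\]
These bounds are at least $1$, so we may multiply over all $j<l$. The fractions telescope to at most $1+n\rho$. In $\prod_j(1+\beta_j)$, the terms with $\beta_j<1$ contribute at most $e^2<8$, and the others contribute at most $1+n\rho$. This proves \eqref{eq:partial}.

\emph{The new list.} Run the given smoother once. Then run three $n$-blocks for each $n=1,2,4,\dots,R/2$, followed by three for each $n=R/2,\dots,2,1$. Define
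\[
H_n(w)=\prod_{2^j<n}\frac{1+w^{2^j}}2=\frac{1-w^n}{n(1-w)},\qquad V(w)=1+(R-1)\frac{1-w}2.
\]
The factors of all the moves multiply to $H_R^6$. We also have
\begin{equation}\label{eq:V}
I+RtM=V(W)(I+tM),\qquad Y_t=R^{-1}V(W)Y_{Rt}.
\end{equation}
The matrix associated with the new list at scale $Rt$ is thus $(VH_R^6)(W)$ times a power of $U$.

At $w=e^{2i\varphi}$, we have $|V|^2=1+(R^2-1)\sin^2\varphi$. Away from the zeros of $H_R$, using $|H_n|\le1$,
\[
|H_{2n}|^{-6}=\frac{|H_n|^{-6}}{\cos^6n\varphi}\ge|H_n|^{-6}+3|H_n|^{-2}\sin^2n\varphi=|H_n|^{-6}+3n^2\sin^2\varphi.
\]
Summing over $n=1,2,4,\dots,R/2$ gives $|H_R|^{-6}\ge|V|^2$. Hence $|VH_R^6|\le1$ on $\D$, and the new matrix has norm at most $1$ by Theorem~\ref{thm:vn}.

\emph{The error.} Let $Z=\|Y_{Rt}z\|$, where $z$ is the input. Since $\|V(W)\|\le R$, the initial smoother contributes at most $\epsilon\|Y_tz\|\le\epsilon Z$ to the final error.

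Fix a $\zeta$-move in an $n$-block. Let $\Pi^-$ and $\Pi^+$ be the products of the factors of all earlier and all later moves. One of these contains $H_n^3$, and the other contains $H_R^3$. Apart from this, each consists of complete blocks, which are bounded by $1$ on $\D$, and one partial block, which obeys \eqref{eq:partial}. On $\D$ we have $|H_n|\le3/(1+n\rho)$ and $|V|\le1+R\rho\le(R/n)(1+n\rho)$. Therefore
\[
\max_{\D}|V\Pi^-|\cdot\max_{\D}|V\Pi^+|\le216^2\,R/n.
\]

Before this move, the noiseless state $\bar y$ is $\Pi^-(W)z$ times a power of $U$. By \eqref{eq:V} and Theorem~\ref{thm:vn}, $\|Y_t\bar y\|\le R^{-1}Z\max_\D|V\Pi^-|$. The number of moves and the norms of their factors are bounded in terms of $R$ alone. Induction on \eqref{eq:move} thus shows that the actual state differs from $\bar y$ by $O_R(\epsilon Z)$.

The error made in this move reaches $(I+RtM)z^+$ multiplied by $(V\Pi^+)(W)$ and a power of $U$. Its contribution is at most
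\[
\frac{3\cdot216^2\,\epsilon Z}{n|1-\zeta|}+O_R(\epsilon^2Z).
\]
Finally, $\sum_{\zeta^n=-1}1/(n|1-\zeta|)=O(\ln(2n))$, and there are $6\log_2R$ blocks. The total error is $O(\epsilon Z\ln^2R)+O_R(\epsilon^2Z)$. A small enough $\epsilon_R$ absorbs the second term.
\end{proof}

To prove the theorem, assume $C_0\ge1$, put $\Theta=C_0\ln^2R$, and choose $R$ so large that $\log_R\Theta\le\gamma/2$. Let $J=\lceil\log_R(9\kappa^2)\rceil$, so that $\Theta^J\le\Theta\,3^\gamma\kappa^\gamma$. With $c_\gamma=\epsilon_R/(16\cdot3^\gamma\Theta)$, we have $16\delta\Theta^J\le\epsilon_R$.

We may therefore apply Lemma~\ref{lem:boost} $J$ times. This yields a $(t,1)$-smoother with $t\ge3\kappa^2$, whose output satisfies
\[
4\|z^+\|\le\|(I+tM)z^+\|\le2\|z\|.
\]
Repeating this list halves $\|z\|$ in every period. Within a period, $\|z\|$ grows by at most a fixed factor, so all query points converge linearly to $x^*$. \qed

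\end{document}
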